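\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
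\newcommand{\msh}{\mu_{\mathrm{shock}}}
\newcommand{\pb}{{\bar p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks[2]
\title{\textbf{SGD on Tame Objectives under\\ Distance-Dependent Moments}\\[0.35em]
\large Exact Exponents and a Fourth-Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When the variance of a stochastic gradient grows quadratically with the distance from the initialization, ordinary SGD attains the squared-gradient rate $T^{-1/3}$, and no method does better on the whole smooth class. We determine what replaces these two facts for tame objectives, that is, objectives definable in an o-minimal structure. Let the conditional $L^p$ norm of the noise, $p>1$, grow at most like the power $a\in[0,1]$ of the distance. We prove that the minimax exponent is $\frac{2}{1+a}(1-\frac1{p\wedge2})$, and that the best exponent of ordinary SGD is the smaller of this number and $\frac{2}{2+a}(1-\frac1p)$. Under Blum--Gladyshev growth the minimax rate is therefore $T^{-1/2+o(1)}$, and ordinary SGD attains it if and only if $p\ge4$. With two moments, one fixed function on the plane holds ordinary SGD to $T^{-1/3}$, up to logarithms. Spreading each large sample over several later updates restores the minimax exponent for every $p>1$. The upper bounds use explicit deterministic stepsizes that do not depend on the objective. They need neither convexity, coercivity, bounded iterates, a \L{}ojasiewicz exponent, nor mean-square smoothness, and they extend to Goldstein stationarity of nonsmooth objectives. The main tool is a pathwise descent--displacement inequality in which a H\"older norm of the accumulated noise replaces its quadratic variation. The horizon beyond which the bounds hold depends on the tame family and is not effective.
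\end{abstract}
\noindent\textbf{Keywords:} stochastic gradient descent; distance-dependent noise; o-minimal structure; minimax rate; heavy tails; Lipschitz selection.

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 62L20; Secondary 03C64, 60G42, 90C15, 90C26.

\section{Introduction}\label{sec:introduction}
A smooth, lower-bounded objective may have no $\eps$-stationary point within distance of order $1/\eps$ of the initialization. If the gradient noise grows with distance, an optimizer must then work where the noise is large. \citet{wu2026} showed that the ordinary recursion
\begin{equation}\label{eq:sgd}
 x_{j+1}=x_j-\eta_jG_j,\qquad j=1,\ldots,T,
\end{equation}
with one unbiased stochastic gradient $G_j$ per step, still attains the squared-gradient rate $T^{-1/3}$ when the variance grows quadratically. This matches the lower bound of \citet{fazla2026}. In that theory, moments beyond the second improve the confidence level, but not the exponent at fixed confidence.

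The lower bound is proved with objectives whose dimension grows as the accuracy improves. A given statistical objective is usually described by one finite formula. Random-design least squares with a bounded rational penalty, robust regression with the Cauchy loss on a finite sample, and classification with the sigmoid loss on a finite sample are examples. Such functions are \emph{tame}: they are definable in an o-minimal structure. They may be nonconvex and have no minimizer, so the difficulty created by distance-dependent noise remains. We ask for the optimal rate on tame objectives, and whether ordinary SGD is still optimal.

\subsection{Results and mechanism}
Suppose that the conditional $L^p$ norm of the error is at most $\nu(1+\norm{x_j-x_1})^a$, where $p>1$ and $0\le a\le1$. The case $a=1$, $p=2$ is the Blum--Gladyshev condition, and $a=0$ is a uniform moment bound. Put $\pb=p\wedge2$ and
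\begin{equation}\label{eq:exponents}
 \mu_*=\frac{2}{1+a}\Bigl(1-\frac1\pb\Bigr),\qquad
 \msh=\frac{2}{2+a}\Bigl(1-\frac1p\Bigr).
\end{equation}
We measure a method by the exponent $\mu$ in a bound $\norm{\nabla F(\widehat x)}^2\le T^{-\mu+o(1)}$ for its output $\widehat x$. Corollary~\ref{cor:exact} states that, on tame objectives,
\[
 \boxed{\ \text{the minimax exponent is }\mu_*,\ \text{and that of ordinary SGD is }\min\{\mu_*,\msh\}.\ }
\]
Table~\ref{tab:rates} lists the principal cases. For $a=1$ and $p\ge2$, the oracle complexity falls from $\eps^{-6}$ to $\eps^{-4-o(1)}$. This is the cost of estimating a single gradient at distance $1/\eps$. Ordinary SGD reaches it exactly when $p\ge4$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Noise & Known, smooth class & Tame, ordinary SGD & Tame, minimax\\
\midrule
$a=1$, $p\ge4$ & $1/3$ & $1/2$ & $1/2$\\
$a=1$, $2\le p<4$ & $1/3$ & $2(p-1)/(3p)$ & $1/2$\\
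$a=0$, $p\ge2$ & $1/2$ & $(p-1)/p$ & $1$\\
$a=0$, $1<p<2$ & $2(p-1)/(3p-2)$ & $(p-1)/p$ & $2(p-1)/p$\\
\bottomrule
\end{tabular}
\caption{Exponents for the squared gradient norm. The second column is from \citet{wu2026}, \citet{ghadimi2013}, and \citet{zhang2020}. The last two columns are exact.}\label{tab:rates}
\end{table}

The theorem for ordinary SGD also has a Nagaev form. At failure probability $T^{-r}$, $0<r<p-1$, and $a=1$, its exponent is
\[
 \min\Bigl\{\frac12,\ \frac23\Bigl(1-\frac{1+r}{p}\Bigr)\Bigr\}.
\]
The increasing-confidence bound of \citet{wu2026} is the same expression with $1/3$ in place of $1/2$. Thus the rare-shock branch found there continues past $1/3$ on tame objectives, and it becomes visible at fixed confidence. Our output is an iterate selected from the observed displacements, with no extra oracle calls. Example~\ref{ex:average} shows that the average squared gradient of a constant-step run cannot improve.

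The exponents have a short explanation. Let $P=\sum_j\eta_j$. Gradient flow run for time $P$ finds a squared gradient of order $1/P$ and travels a distance of order at most $\sqrt P$. The noise scale is then $\sigma\asymp P^{a/2}$, and a typical step is $\eta\asymp P/T$. The descent lemma charges every step for its squared noise, which requires $T\eta^2\sigma^2\lesssim1$, or $P\lesssim T^{1/(2+a)}$. Theorem~\ref{thm:descent} shows that a tame objective cannot store these small amounts of energy. Two weaker requirements remain. The accumulated noise must be smaller than the distance traveled, $\eta\sigma T^{1/\pb}\lesssim\sqrt P$, which gives $\mu_*$. The largest single shock must be small, $\eta\sigma T^{1/p}\lesssim1$, which gives $\msh$. The second requirement disappears if a shock is applied gradually.

Large steps alone do not produce a small gradient, because the iterates fluctuate across steep valleys. The steps must occasionally become very small, at a place where the trajectory is not descending rapidly. We show that one deterministic set of times, those with few ones in their binary expansions, always contains such a place.

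\subsection{Relation to existing work}
\paragraph{Distance growth.}
\citet{alacaoglu2025} review the Blum--Gladyshev condition and analyze convex problems under it. For nonconvex problems, \citet{fazla2026} obtain $\eps^{-6}$ on the smooth class and $\eps^{-4}$ under mean-square smoothness, the latter with variance reduction; see also \citet{upadhyay2026}. Our $\eps^{-4-o(1)}$ bound restricts the objective and asks for no two-point regularity of the oracle. Closing a descent bound against a displacement bound by predictable stopping is the method of \citet{wu2026}. We retain that closure and replace the descent lemma. The estimation bound in Proposition~\ref{prop:estimation} adapts the statistical term of \citet{fazla2026} to a tame family; it is a standard two-point argument.

\paragraph{Oracle complexity and heavy tails.}
For uniformly bounded variance, $\eps^{-4}$ is optimal on the smooth class \citep{drori2020,arjevani2023}. Complexity close to $\eps^{-2}$ is known for convex objectives \citep{allenzhu2018,foster2019}. For $a=0$ and $p\le2$, the exponent $(p-1)/p$ appears in the analysis of ordinary SGD under H\"older smoothness by \citet{fatkhullin2025}; see also \citet{liu2026}. Our lower bound continues to $p>2$ and uses one fixed objective. The spreading rule resembles error feedback \citep{karimireddy2019} in that it postpones part of an update. For general Lipschitz functions, the optimal cost of Goldstein stationarity at radius $\rho$ is $\rho^{-1}\eps^{-3}$ \citep{cutkosky2023}. On tame functions our bounds allow any polynomially small radius without changing the exponent.

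\paragraph{Tame optimization.}
\citet{davis2020} prove asymptotic stationarity of bounded stochastic subgradient sequences on definable functions, and \citet{josz2023} prove qualitative stability for coercive ones. Rates obtained from the \L{}ojasiewicz inequality depend on its exponent \citep{tadic2015}. \citet{lai2025} bound the diameter of subgradient sequences, and \citet{chzhen2026} obtain rates for subgradient descent on semialgebraic functions. Both use Lipschitz stratifications. The lifts in Section~\ref{sec:geometry} are modeled on the Lipschitz vector fields of that theory \citep{parusinski1994}. We construct them instead from the finiteness principle of \citet{fefferman2018}, which gives uniformity under rescaling in every o-minimal structure. The dyadic summation in Section~\ref{sec:descent} is due to \citet{young1936}, and the rescaling argument follows the pattern of \citet{simon1997}. Restarted and fractal schedules have been used for other purposes \citep{loshchilov2017,agarwal2021}.

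\paragraph{Organization.}
Section~\ref{sec:setup} gives the assumptions. Sections~\ref{sec:geometry} and~\ref{sec:descent} prove the descent--displacement inequality, and Section~\ref{sec:schedule} constructs the schedule; these three sections are deterministic. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:discussion} discusses limitations.

\section{Setup and moment assumptions}\label{sec:setup}
Fix an o-minimal expansion of the real field \citep{dries1998}; ``definable'' refers to this structure. Examples are the semialgebraic sets and the structure generated by the exponential function \citep{wilkie1996}. A \emph{tame family} is a collection $\T=\{F_\theta:\theta\in\Theta\}$ of locally Lipschitz functions on $\R^d$ such that $\Theta$ is a definable subset of a Euclidean space and $(\theta,x)\mapsto F_\theta(x)$ is definable. A single definable, locally Lipschitz function is a tame family. We write $\partial F$ for the Clarke subdifferential. The relation $g\in\partial F_\theta(x)$ is definable in $(\theta,x,g)$.

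\begin{assumption}[Objective]\label{ass:objective}
The function $F$ belongs to a tame family $\T$. The initialization $x_1$ is deterministic. For constants $\Delta,L>0$ and $M\ge0$, we have $F(x_1)-\inf F\le\Delta$ and
\begin{equation}\label{eq:LM}
 \norm{g-g'}\le L\norm{y-y'}+M\qquad(y,y'\in\R^d,\ g\in\partial F(y),\ g'\in\partial F(y')).
\end{equation}
\end{assumption}
The case $M=0$ is $L$-smoothness. Allowing $M>0$ includes the sum of a smooth function and a Lipschitz function.

\begin{assumption}[Distance-dependent moments]\label{ass:noise}
For a filtration $(\F_j)$, the oracle returns the $\F_j$-measurable vector $G_j=g_j+\xi_j$, where $x_j$ and $g_j\in\partial F(x_j)$ are $\F_{j-1}$-measurable. Write $\E_{j-1}$ for expectation given $\F_{j-1}$. For constants $p>1$, $a\in[0,1]$, and $\nu>0$,
\[
 \E_{j-1}\xi_j=0,\qquad(\E_{j-1}\norm{\xi_j}^p)^{1/p}\le\nu(1+\norm{x_j-x_1})^a.
\]
\end{assumption}
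Only the objective must be tame; the oracle is otherwise arbitrary. To cover $M>0$ we use the stationarity measure of \citet{goldstein1977},
\[
 \mathcal S_\rho(x)=\dist\Bigl(0,\conv\bigcup_{\norm{y-x}\le\rho}\partial F(y)\Bigr).
\]
When $M=0$, we have $\norm{\nabla F(x)}\le\mathcal S_\rho(x)+L\rho$.

A definable, locally Lipschitz function satisfies a chain rule \citep[Theorem~5.8]{davis2020}: for an absolutely continuous curve $y$ and almost every $u$,
\begin{equation}\label{eq:chain}
 (F\circ y)'(u)=\ip{g}{y'(u)}\quad\text{for all }g\in\partial F(y(u)).
\end{equation}
Integrating along a segment, and then minimizing along the direction $-g$, gives for $g\in\partial F(x)$
\begin{equation}\label{eq:elementary}
 \begin{gathered}
 F(y)\le F(x)+\ip{g}{y-x}+M\norm{y-x}+\tfrac L2\norm{y-x}^2,\\
 \norm g\le M+\sqrt{2L\{F(x)-\inf F\}}.
 \end{gathered}
\end{equation}
Constants $c,C>0$ may change from line to line.

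\section{The geometric input and H\"older lifts}\label{sec:geometry}
We use the following published results.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item \emph{Basic o-minimality} \citep{dries1998}. Definable choice and $C^1$ cell decomposition hold. The frontier $\overline A\setminus A$ of a nonempty definable set has smaller dimension than $A$. The boundary of a definable subset of $\R^k$ has dimension less than $k$, and hence measure zero. For a definable family of real functions on subsets of $\R$, each domain consists of finitely many points and a uniformly bounded number of open intervals on which the function is $C^1$ and monotone.
\item \emph{Hausdorff limits} \citep{dries2005,lion2004}. If nonempty compact sets of dimension less than $k$ belong to one definable family and converge in the Hausdorff metric, their limit is definable and has dimension less than $k$.
\item \emph{Lipschitz selection} \citep[Theorem~1.1]{fefferman2018}. Let a nonempty compact convex subset of $\R^d$ be assigned to each point of a metric space. If every subset with at most $2^d$ points admits a $K$-Lipschitz selection, then the whole space admits a $C_dK$-Lipschitz selection, where $C_d\ge1$ depends only on $d$.
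\end{enumerate}

Fix a tame family and a rational $\alpha\in(0,1)$. Put $\mathcal B=[-3,3]^{d+1}$ and $S_\theta=\{y:(y,F_\theta(y))\in\mathcal B\}$. Let $q=(x,z)\in\mathcal B$ and $(v,\zeta)\in\R^d\times\R$. A \emph{$K$-lift} of $(v,\zeta)$ at $q$ on a set $S\subset S_\theta$ is a map $V:S\to\R^d$ such that, for all $y,y'\in S$ and $g\in\partial F_\theta(y)$,
\begin{equation}\label{eq:lift}
 \begin{gathered}
 \norm{V(y)-V(y')}\le K\norm{y-y'}^\alpha,\qquad
 \norm{V(y)-v}\le K\norm{y-x}^\alpha,\\
 |\ip{V(y)}{g}-\zeta|\le K|F_\theta(y)-z|^\alpha.
 \end{gathered}
\end{equation}
Thus $V$ is a direction in which $F_\theta$ has slope close to $\zeta$, even when its gradient is very large.

\begin{lemma}[Lifting tangent vectors]\label{lem:lift}
For every sequence $(\theta_n)$ in $\Theta$, there are closed sets
$\mathcal B=\Sigma_{d+1}\supset\cdots\supset\Sigma_0\supset\Sigma_{-1}=\emptyset$
with the following properties. Each $\Lambda_k=\Sigma_k\setminus\Sigma_{k-1}$ is empty or an embedded $C^1$ manifold of dimension $k$. At each $q\in\Lambda_k$, the tangent space $\Tan_q\Lambda_k$ is spanned by vectors $w$ such that, for some $K$ and infinitely many $n$, $w$ has a $K$-lift at $q$ on $S_{\theta_n}$.
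\end{lemma}
\begin{proof}
A $C^1$ cell of dimension $k\ge1$ in $\mathcal B$ is the image of a bounded open set $U\subset\R^k$ under a definable $C^1$ embedding $\phi=(\phi^x,\phi^z)$. Fix such a cell and an index $i\le k$.

\emph{Step 1: finite configurations.}
Let $A(\theta,K)$ be the set of $u\in U$ for which some subset of $S_\theta$ with at most $2^d$ points carries no $K$-lift of $\partial_i\phi(u)$ at $\phi(u)$. These sets form a definable family and decrease as $K$ increases. We claim that
\begin{equation}\label{eq:bad-volume}
 \operatorname{vol}_kA(\theta,K)\le C/K,
\end{equation}
with $C$ independent of $\theta$ and $K$.

By definable choice, select offending points $y_1,\ldots,y_{2^d}$, with repetitions allowed, as definable functions of $(\theta,K,u)$. Fix $\theta,K$, and restrict $u$ to the intersection of $A(\theta,K)$ with a line in direction $i$. Let $f$ be a coordinate of $y_l-y_{l'}$, a coordinate of $y_l-\phi^x$, or $F_\theta(y_l)-\phi^z$. Then $|f|\le6$. On each interval of monotonicity, substitution gives
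\[
 \int_{\{f\ne0\}}\frac{|f'|}{|f|^\alpha}\le\frac{2\cdot6^{1-\alpha}}{1-\alpha},
\]
and $f'=0$ almost everywhere on $\{f=0\}$. By (G1) and Markov's inequality, all these functions satisfy $|f'|\le(K/d)|f|^\alpha$ outside a set of length $C/K$. At almost every remaining point, the vectors $V(y_l)=y_l'$ satisfy~\eqref{eq:lift}; the last inequality follows from~\eqref{eq:chain}. In particular, equal points receive equal vectors. This contradicts the choice of the $y_l$, so the whole section has length at most $C/K$. Fubini's theorem proves~\eqref{eq:bad-volume}.

\emph{Step 2: the exceptional set.}
Put $A_{n,K}=\overline{A(\theta_n,K)}\cup\{0\}$. Along a diagonal subsequence, $A_{n,K}$ has a Hausdorff limit $H_K$ for every positive integer $K$. The sets $H_K$ decrease, so they converge to $H=\bigcap_KH_K$. Choose $n_K$ with $A_{n_K,K}\to H$. By~\eqref{eq:bad-volume}, every point of $A_{n_K,K}$ lies within $CK^{-1/k}$ of its boundary. These boundaries therefore also converge to $H$. By (G2), $H$ is definable and $\dim H<k$.

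If $u\in U\setminus H$, then $u\notin A(\theta_n,K)$ for some $K$ and infinitely many $n$. For these $n$, give $S_{\theta_n}$ the metric $\norm{y-y'}^\alpha$. The last two conditions in~\eqref{eq:lift} confine $V(y)$ to a compact convex set, and the hypothesis of (G3) holds. Hence $\partial_i\phi(u)$ has a $C_dK$-lift on all of $S_{\theta_n}$.

\emph{Step 3: the filtration.}
Suppose $\Sigma_k$ is closed and definable, with dimension at most $k$, where $k\ge1$. Decompose it into $C^1$ cells. Let $\Sigma_{k-1}$ be the closure of the union of its lower-dimensional cells, the frontiers of its $k$-dimensional cells, and the sets $\phi(H\cap U)$ obtained from all such cells and all $i$. This is a closed definable subset of $\Sigma_k$ of dimension less than $k$. Near any point of $\Sigma_k\setminus\Sigma_{k-1}$, the set $\Sigma_k$ coincides with one cell, and the vectors $\partial_i\phi$ span its tangent space. Finally, $\Sigma_0$ is finite and there is nothing to lift.
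\end{proof}

\section{A deterministic descent--displacement inequality}\label{sec:descent}
Fix $\beta\in(1/2,3/4]$ and put $\gamma=2\beta-1$. A \emph{path} for $F$ on a compact interval is a pair of step functions $X,g$, with finitely many pieces, such that $g(s)\in\partial F(X(s))$. Write $Z(s)=F(X(s))$ and, for $s<t$,
\[
 W(s,t)=X(t)-X(s)+\int_s^tg(u)\,du,\qquad
 \Phi(s,t)=Z(t)-Z(s)+\frac{\norm{X(t)-X(s)}^2}{2(t-s)}.
\]
For $\omega,h>0$, call the path \emph{$(\omega,h)$-forced} if
\begin{align}
 \norm{W(s,t)}&\le\omega\{(t-s)\vee h\}^\beta&&(s<t),\label{eq:forced1}\\
 h\norm{g-g'}&\le\tfrac1{16}\norm{y-y'}+\omega h^\beta&&(g\in\partial F(y),\ g'\in\partial F(y')).\label{eq:forced2}
\end{align}

\begin{theorem}[Descent and displacement on tame objectives]\label{thm:descent}
For every tame family $\T$ there is a constant $C_0=C_0(\T,\beta)$ such that every $(\omega,h)$-forced path for a member of $\T$ satisfies, whenever $t-s\ge h$,
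\begin{equation}\label{eq:descent}
 \boxed{\quad F(X(t))-F(X(s))+\frac{\norm{X(t)-X(s)}^2}{2(t-s)}\le C_0\,\omega^2(t-s)^\gamma.\quad}
\end{equation}
\end{theorem}
Without tameness one obtains an error linear in $t-s$; see~\eqref{eq:crude}. Here $\gamma$ may be arbitrarily small.

\subsection{Short intervals and rescaling}
\begin{lemma}[Short intervals]\label{lem:short}
For an $(\omega,h)$-forced path and $h\le t-s\le2h$,
\begin{equation}\label{eq:short}
 \sup_{s\le u\le t}\norm{X(u)-X(s)}+\int_s^t\norm{g(u)}\,du\le C\{\norm{X(t)-X(s)}+\omega h^\beta\},
\end{equation}
with an absolute constant $C$. For all $t-s\ge h$,
\begin{equation}\label{eq:crude}
 \Phi(s,t)\le77\,\omega^2h^{\gamma-1}(t-s).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=t-s\in[h,2h]$, $y=X(t)-X(s)$, and $\varpi=\omega h^\beta$. Let $o$ be the supremum in~\eqref{eq:short}. By~\eqref{eq:forced2}, $\int_s^t\norm{g(u)-g(s)}\,du\le o/8+2\varpi$. Hence
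\[
 X(u)-X(s)=-(u-s)g(s)+r(u),\qquad\norm{r(u)}\le o/8+4\varpi.
\]
It follows that $\ell\norm{g(s)}\le\norm y+o/8+4\varpi$ and $o\le\norm y+o/4+8\varpi$. This proves~\eqref{eq:short} and gives $\norm{r(t)}\le\norm y/6+6\varpi$. The chain rule along the segment from $X(s)$ to $X(t)$ yields
\begin{align*}
 \ell\{Z(t)-Z(s)\}&\le\ip{\ell g(s)}{y}+\norm y(\norm y/8+2\varpi)\\
 &\le-\tfrac{17}{24}\norm y^2+8\varpi\norm y\le-\tfrac12\norm y^2+77\varpi^2.
\end{align*}
Thus $\Phi(s,t)\le77\omega^2h^\gamma$. By Cauchy--Schwarz, $\Phi$ is subadditive over adjacent intervals. Splitting a general interval into $\lfloor(t-s)/h\rfloor$ equal pieces proves~\eqref{eq:crude}.
\end{proof}

For $E>0$, a path on $[s,s+\ell]$ can be rescaled to $[0,1]$ by
\begin{equation}\label{eq:rescale}
 \widetilde X(u)=\frac{X(s+\ell u)-X(s)}{\sqrt{E\ell}},\qquad
 \widetilde F(y)=\frac{F(X(s)+\sqrt{E\ell}\,y)-Z(s)}{E},
\end{equation}
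with $\widetilde g(u)=\sqrt{\ell/E}\,g(s+\ell u)$. The new path is $(\widetilde\omega,\widetilde h)$-forced, where $\widetilde\omega^2=\omega^2\ell^\gamma/E$ and $\widetilde h=h/\ell$, and $\Phi$ is divided by $E$. All functions $\widetilde F$ arising from $\T$ belong to one tame family.

\subsection{Limits of weakly forced paths}
\begin{proposition}[Compactness and regularity]\label{prop:limit}
Let $(X_n,g_n)$ be $(\omega_n,h_n)$-forced paths on $[0,1]$ for members $F_{\theta_n}$ of one tame family, with $\omega_n,h_n\to0$. Suppose that $X_n(0)=0$, $Z_n(0)=0$, $Z_n(1)\ge-1$, and
\begin{equation}\label{eq:apriori}
 \Phi_n(s,t)\le(t-s)^\gamma\qquad(t-s\ge h_n).
\end{equation}
Then a subsequence of $(X_n,Z_n)$ converges at every point of $[0,1]$ to a limit $(x,z)$ such that
\begin{equation}\label{eq:limit-energy}
 z(t)-z(s)+\frac{\norm{x(t)-x(s)}^2}{t-s}\le0\qquad(s<t).
\end{equation}
Moreover, $z$ is Lipschitz on some nonempty open interval.
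\end{proposition}
\begin{proof}
\emph{Step 1: pointwise convergence.}
For $u\in[h_n,1-h_n]$, apply~\eqref{eq:apriori} on $[0,u]$ and $[u,1]$. This gives $-2\le Z_n(u)\le1$ and $\norm{X_n(u)}^2\le6$, so $X_n(u)\in S_{\theta_n}$. The same bounds hold at $u=0,1$. Pass to a subsequence converging at all rational times. The limit satisfies $z(t)-z(s)\le(t-s)^\gamma$ for rational $s<t$. It therefore has one-sided limits at every real point, and these agree outside a countable set. Where they agree, \eqref{eq:apriori} forces $Z_n$ to converge. It also forces $X_n$ to converge everywhere. A further diagonal extraction handles the countable set.

The limit $q=(x,z)$ takes values in $\mathcal B$, has countably many discontinuities, and satisfies
\begin{equation}\label{eq:limit-modulus}
 z(t)-z(s)\le(t-s)^\gamma,\qquad\norm{x(t)-x(s)}^2\le8(t-s)\qquad(s<t).
\end{equation}
Choose a rational $\alpha\in(0,1)$ with $\chi=\beta(1+\alpha)-1>0$, and apply Lemma~\ref{lem:lift} to this subsequence.

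\emph{Step 2: testing against a H\"older field.}
Fix $0<s<t<1$, put $\ell=t-s$, and let $n$ be large. We omit $n$ from the notation in this step. Let $V:S_{\theta_n}\to\R^d$ be $\alpha$-H\"older with constant $K$, and put $Q=\ell\{(Z(s)-Z(t))_++\ell^\gamma\}$. We claim that
\begin{equation}\label{eq:young}
 \Bigl|\int_s^t\ip{V(X(u))}{g(u)}\,du-\Bigl\langle V(X(t_0)),\int_s^tg(u)\,du\Bigr\rangle\Bigr|\le CKQ^{(1+\alpha)/2}
 \qquad(t_0\in\{s,t\}),
\end{equation}
where $C$ depends only on $\alpha$ and $\beta$.

Let $\mathcal D_k$ be the partition of $[s,t]$ into $2^k$ equal intervals, and choose $k_0$ with $h\le\ell2^{-k_0}<2h$. For $J=[u,u']$, put $m_J=\norm{X(u')-X(u)}+\omega|J|^\beta$. If $|J|\ge h$, then $\norm{\int_Jg}\le m_J$. For $k\le k_0$, summing~\eqref{eq:apriori} over $\mathcal D_k$ and using $\omega\le1$ gives $\sum_{J\in\mathcal D_k}m_J^2\le6\cdot2^{-k\gamma}Q$. By H\"older's inequality,
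\begin{equation}\label{eq:dyadic}
 \sum_{J\in\mathcal D_k}m_J^{1+\alpha}\le6\cdot2^{-k\chi}Q^{(1+\alpha)/2}.
\end{equation}
The sums $R_k=\sum_{J\in\mathcal D_k}\ip{V(X(\min J))}{\int_Jg}$ satisfy
$|R_{k+1}-R_k|\le K\sum_{J\in\mathcal D_{k+1}}m_J^{1+\alpha}$ for $k<k_0$. By~\eqref{eq:short}, $R_{k_0}$ differs from the first integral in~\eqref{eq:young} by at most $CK\sum_{J\in\mathcal D_{k_0}}m_J^{1+\alpha}$. Summing~\eqref{eq:dyadic} proves the claim for $t_0=s$. Changing $t_0$ to $t$ costs at most $Km_{[s,t]}^{1+\alpha}$.

\emph{Step 3: the tangential equation.}
For $s<t$, write $D(s,t)=D(t,s)=(z(s)-z(t))_+$. Let $t_0\in(0,1)$ be a continuity point of $z$, with $q(t_0)\in\Lambda_k$. Suppose that $t_i\to t_0$, $t_i\ne t_0$, and
\begin{equation}\label{eq:slow}
 D(t_0,t_i)=O(|t_i-t_0|^\gamma).
\end{equation}
We claim that
\begin{equation}\label{eq:tangent}
 \Bigl\langle v,\frac{x(t_i)-x(t_0)}{t_i-t_0}\Bigr\rangle+\zeta\longrightarrow0
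 \qquad\text{for all }(v,\zeta)\in\Tan_{q(t_0)}\Lambda_k.
\end{equation}
In particular, this tangent space does not contain the vertical vector $(0,1)$.

By linearity, assume that $(v,\zeta)$ has $K$-lifts $V_n$ at $q(t_0)$ for infinitely many $n$. Let $[s,t]$ have endpoints $t_0,t_i$ and length $\ell$. Apply~\eqref{eq:young} and let $n\to\infty$. By~\eqref{eq:lift}, $V_n(X_n(t_0))\to v$, and by~\eqref{eq:forced1}, $\int_s^tg_n\to x(s)-x(t)$. The last inequality in~\eqref{eq:lift} and bounded convergence now give
\[
 |\ip{v}{x(t)-x(s)}+\zeta\ell|\le K\int_s^t|z(u)-z(t_0)|^\alpha\,du+CK\bigl[\ell\{D(s,t)+\ell^\gamma\}\bigr]^{(1+\alpha)/2}.
\]
The first term is $o(\ell)$ by continuity at $t_0$. The second is $O(\ell^{1+\chi})$ by~\eqref{eq:slow}. This proves~\eqref{eq:tangent}.

\emph{Step 4: the energy inequality.}
Fix $w\in\R^d$ and $\lambda>\norm w^2/4$. We show that $\psi(t)=z(t)+\ip{w}{x(t)}-\lambda t$ is nonincreasing. Suppose instead that $\psi(s_0)<\psi(s_1)$ with $s_0<s_1$. For $y$ strictly between these values, let $\tau_y=\inf\{t\ge s_0:\psi(t)>y\}$. By~\eqref{eq:limit-modulus}, $\psi(t)-\psi(s)\le C(t-s)^\gamma$ for $s<t$, so $\psi(\tau_y)=y$. Thus $\psi$ is strictly increasing on an uncountable set. Discarding countably many points and passing to a subset, we obtain an uncountable set $A\subset(0,1)$ of continuity points, on which $\psi$ is increasing and $q$ takes values in a single $\Lambda_k$. Choose $t_0\in A$ and $t_i\in A\setminus\{t_0\}$ with $t_i\to t_0$.

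For $s<t$ in $A$, we have $D(s,t)\le\norm w\sqrt{8(t-s)}$. Since $\gamma\le1/2$, condition~\eqref{eq:slow} holds. Let $(v_i,\zeta_i)$ be the orthogonal projection of $\{q(t_i)-q(t_0)\}/(t_i-t_0)$ onto the tangent space at $q(t_0)$. That space has no nonzero vertical vector, so $|\zeta_i|\le C\norm{v_i}$. Since $\Lambda_k$ is an embedded $C^1$ manifold, the difference quotient equals $(v_i,\zeta_i)+o(\norm{v_i})$. The convergence in~\eqref{eq:tangent} is uniform on bounded sets of tangent vectors, and hence
\[
 (1+o(1))\norm{v_i}^2+\zeta_i=o(\norm{v_i}).
\]
So $(v_i)$ is bounded, and along a subsequence the difference quotient tends to $(v,-\norm v^2)$ for some $v$. The difference quotient of $\psi$ then tends to $-\norm v^2+\ip wv-\lambda<0$. This contradicts the increase of $\psi$ on $A$.

Taking $w=2\{x(t)-x(s)\}/(t-s)$ and letting $\lambda\downarrow\norm w^2/4$ proves~\eqref{eq:limit-energy}.

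\emph{Step 5: a Lipschitz interval.}
By~\eqref{eq:limit-energy}, $z$ is monotone. The set $A'\subset(0,1)$ on which it has a finite derivative is therefore dense. Choose $t_0\in A'$ maximizing the index $k$ for which $q(t_0)\in\Lambda_k$. The set $\Sigma_{k-1}$ is closed and $q$ is continuous at $t_0$, so $q(t)\in\Lambda_k$ for all $t\in A'$ near $t_0$. Condition~\eqref{eq:slow} holds at $t_0$, so the tangent space has no nonzero vertical vector. Consequently, for $s<t$ in $A'$ near $t_0$,
\[
 z(s)-z(t)\le C\norm{x(t)-x(s)}\le C\sqrt{(t-s)\{z(s)-z(t)\}}.
\]
Thus $z(s)-z(t)\le C^2(t-s)$. By monotonicity and density, this holds throughout an open interval around $t_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:descent}}
\begin{proof}
For a forced path, let $K$ be the supremum of $\Phi(s,t)/(t-s)^\gamma$ over $t-s\ge h$. It is finite by~\eqref{eq:crude}. Suppose that $K/\omega^2\to\infty$ along a sequence of paths. For each, choose $[s,t]$ of length $\ell\ge h$ with $\Phi(s,t)\ge K\ell^\gamma/2$. By~\eqref{eq:crude}, $h/\ell\to0$. Rescale by~\eqref{eq:rescale} with
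\[
 E=K\ell^\gamma+(Z(s)-Z(t))_+.
\]
The rescaled paths satisfy the hypotheses of Proposition~\ref{prop:limit}, and $\widetilde\Phi(0,1)\ge\{1+\min(\widetilde Z(1),0)\}/2$. In the limit $z(1)\le0$, so
\[
 z(1)+\tfrac12\norm{x(1)}^2\ge\tfrac12\{1+z(1)\}.
\]
This says that $z(1)+\norm{x(1)}^2\ge1$, contrary to~\eqref{eq:limit-energy}.
\end{proof}

\section{A sparse dyadic stepsize schedule}\label{sec:schedule}
A binary word $u$ of length $|u|$ specifies a closed dyadic subinterval $I_u$ of an interval $I$: each $0$ selects the left half and each $1$ the right half. The \emph{drop} of a path over $I$ is $Z(\min I)-Z(\max I)$.

\begin{lemma}[A sparse word with small drop]\label{lem:child}
For a tame family $\T$, $\beta\in(1/2,3/4]$, and $\kappa\in(0,1)$, there is an integer $m_0$ with the following property. Suppose that an $(\omega,h)$-forced path for a member of $\T$ has drop at most $E>0$ over $I$, and
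\[
 \omega^2|I|^\gamma\le E/m_0,\qquad h\le|I|/m_0.
\]
Then there is a word $u$ with $1\le|u|\le m_0$ and at most $\kappa|u|$ ones such that the drop over $I_u$ is at most $2^{-(1-\kappa)|u|}E$.
\end{lemma}
\begin{proof}
Otherwise, take a counterexample for each $m_0=n$ and rescale by~\eqref{eq:rescale}. Theorem~\ref{thm:descent} gives~\eqref{eq:apriori} for large $n$, so Proposition~\ref{prop:limit} applies. Its limit $z$ is Lipschitz on $[0,1]_{u'}$ for some word $u'$. Form $u$ by appending zeros to $u'$. The drop of $z$ over $[0,1]_u$ is at most $C2^{-|u|}$. With enough zeros, this is strictly less than $2^{-(1-\kappa)|u|}$, and $u$ has at most $\kappa|u|$ ones. By pointwise convergence, the same word works for all large $n$ in the subsequence, a contradiction.
\end{proof}

\paragraph{The schedule.}
Fix a target exponent $\mu\in(0,1]$, a slack $\delta\in(0,\mu/2)$, and $R\ge1$. Let $\mathrm H_2$ be the binary entropy in bits. Choose $\kappa\in(0,1/2)$ with $2(R+2)\mathrm H_2(\kappa)\le\delta/21$, and put
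\[
 P=T^{\mu-\delta},\qquad N=\lceil2(R+2)\log_2T\rceil.
\]
Let $\I$ consist of the intervals $[0,P]_u$ for all words $u$ with $|u|\le N$ and at most $\kappa N$ ones, including the empty word. The endpoints of these intervals cut $[0,P]$ into $b_T$ \emph{blocks}. For large $T$,
\begin{equation}\label{eq:count}
 b_T\le2(N+1)2^{\mathrm H_2(\kappa)N}\le T^{\delta/20},\qquad2^{\kappa N}\le T^{\delta/20}.
\end{equation}
Divide each block into $\lfloor T/b_T\rfloor$ equal parts. This gives a grid $0=s_1<\cdots<s_{T'+1}=P$ with $T'\le T$. The stepsizes are $\eta_j=s_{j+1}-s_j$. They are at most $2b_TP/T$, which tends to zero.

\paragraph{The output.}
Put $X(s)=x_j$ for $s_j\le s<s_{j+1}$, and $X(P)=x_{T'+1}$. Among the intervals $I\in\I$ whose word has length at least $N/2$, let $\widehat I$ be the first minimizer, in a fixed order, of
\begin{equation}\label{eq:speed}
 \frac{\norm{X(\max I)-X(\min I)}}{|I|}.
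\end{equation}
The output is the iterate $\widehat x=X(\min\widehat I)$. Neither the stepsizes nor this rule depends on $\T,L,M,\Delta$, or $\nu$.

\medskip
For the analysis, define
\[
 \mathcal K=\{x:F(x)\le F(x_1)+\Delta,\ \norm{x-x_1}^2\le4\Delta P\},\qquad
 \tau=\inf\{j\le T'+1:x_j\notin\mathcal K\},
\]
with $\inf\emptyset=\infty$. By~\eqref{eq:elementary}, subgradients on $\mathcal K$ have norm at most $\overline G=M+2\sqrt{L\Delta}$. A \emph{window} is a set of consecutive steps within one block.

\begin{proposition}[Pathwise stationarity]\label{prop:pathwise}
Under Assumption~\ref{ass:objective}, there is $T_0=T_0(\T,L,M,\Delta,\mu,\delta,R,\kappa)$ such that the following holds for $T\ge T_0$. Let $x_{j+1}=x_j-\eta_j(g_j+e_j)$ with $g_j\in\partial F(x_j)$. Suppose that every window $J$ with $\max J<\tau$ satisfies
\begin{equation}\label{eq:window}
 \Bigl\|\sum_{j\in J}e_j\Bigr\|\le T^{\delta/8}\bigl\{T^{(1-\mu)/2}\sqrt{\#J}+T^{1-\mu}\bigr\}.
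\end{equation}
Then all iterates belong to $\mathcal K$, and
\begin{equation}\label{eq:conclusion}
 \mathcal S_{T^{-R}}(\widehat x)^2\le T^{-\mu+2\delta};\qquad
 \text{if }M=0,\text{ also }\ \norm{\nabla F(\widehat x)}^2\le T^{-\mu+2\delta}.
\end{equation}
\end{proposition}
\begin{proof}
Take $\gamma=\delta/4$, $\beta=(1+\gamma)/2$, and $\varsigma=T^{-\mu/2+3\delta/8}$. For $I\in\I$, put $h_I=T^{-\mu}|I|$ and $\omega_I=\varsigma|I|^{1-\beta}$. Then
\begin{equation}\label{eq:small}
 \omega_I^2|I|^\gamma=\varsigma^2|I|=T^{-\delta/4}|I|/P,\qquad h_I\le T^{-\delta}.
\end{equation}
Set $g(s)=g_j$ on $[s_j,s_{j+1})$, and choose any $g(P)\in\partial F(X(P))$. Put $s_\infty=P$. All estimates below are for large $T$.

\emph{Step 1: the path is $(\omega_I,h_I)$-forced on $I\cap[0,s_\tau]$.}
Let $s<t$ lie in this set, with $s_i$ and $s_j$ the largest grid points not exceeding $s$ and $t$. Then
\[
 W(s,t)=-\sum_{i\le l<j}\eta_le_l+(t-s_j)g(t)-(s-s_i)g(s).
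\]
The interval $I$ is a union of blocks, so each step in it has size $\eta\le2b_T|I|/T$. Put $u=\{(t-s)/|I|\}\vee T^{-\mu}$. The steps of the sum that lie in one block form a window of size at most $1+(t-s)/\eta$. By~\eqref{eq:window}, they contribute at most
\[
 T^{\delta/8}\bigl\{T^{(1-\mu)/2}\sqrt{(t-s)\eta}+2\eta T^{1-\mu}\bigr\}\le6b_TT^{\delta/8-\mu/2}|I|\sqrt u.
\]
Each of the two remaining terms vanishes or involves a point of $\mathcal K$, so together they contribute at most $4b_T\overline G|I|/T$. Since $\sqrt u\le T^{\delta/8}u^\beta$, \eqref{eq:count} gives
\[
 \norm{W(s,t)}\le7b_T^2T^{\delta/4-\mu/2}|I|u^\beta\le\varsigma|I|u^\beta,
\]
which is~\eqref{eq:forced1}. Condition~\eqref{eq:forced2} follows from~\eqref{eq:LM}, because $Lh_I\le1/16$ and $MT^{-\mu(1-\beta)}\le\varsigma$.

\emph{Step 2: there is no exit.}
Suppose $\tau<\infty$, and take $I=[0,P]$. If $s_\tau\ge h_I$, Theorem~\ref{thm:descent} and~\eqref{eq:small} give
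\[
 F(x_\tau)-F(x_1)+\frac{\norm{x_\tau-x_1}^2}{2P}\le C_0T^{-\delta/4}\le\Delta.
\]
Since $F(x_\tau)\ge F(x_1)-\Delta$, this puts $x_\tau$ in $\mathcal K$. If $s_\tau<h_I$, then $\norm{x_\tau-x_1}\le\overline Gh_I+\omega_Ih_I^\beta\le\overline Gh_I+\sqrt{h_I}\to0$, and~\eqref{eq:elementary} again gives $x_\tau\in\mathcal K$. Hence $\tau=\infty$.

\emph{Step 3: a short interval with small speed.}
The drop over $[0,P]$ is at most $\Delta$. Suppose that $I=[0,P]_w$, that $w$ has at most $\kappa|w|$ ones, that $|w|\le N-m_0$, and that the drop over $I$ is at most
\[
 E_I=2^{-(1-\kappa)|w|}\Delta\ge\Delta|I|/P.
\]
By~\eqref{eq:small}, Lemma~\ref{lem:child} applies. It extends $w$ to a longer word with the same bounds on its proportion of ones and its drop. Repeating this, we reach $I\in\I$ with $N/2\le N-m_0<|w|\le N$ and drop at most $E_I$. By Theorem~\ref{thm:descent}, the square of its speed~\eqref{eq:speed} is at most
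\[
 \frac{2(E_I+C_0\varsigma^2|I|)}{|I|}\le\frac{4E_I}{|I|}\le\frac{4\Delta2^{\kappa N}}{P}.
\]

\emph{Step 4: the output.}
The same speed bound holds for $\widehat I$. By~\eqref{eq:forced1} and~\eqref{eq:count},
\[
 \Bigl\|\frac1{|\widehat I|}\int_{\widehat I}g\Bigr\|\le2\sqrt{\Delta2^{\kappa N}/P}+\varsigma\le\tfrac12T^{-\mu/2+\delta}.
\]
Also $|\widehat I|\le P2^{-N/2}\le T^{-R-1}$, so on $\widehat I$ the path stays within $(\overline G+\varsigma)|\widehat I|\le T^{-R}$ of $\widehat x$. The displayed average therefore belongs to the convex hull defining $\mathcal S_{T^{-R}}(\widehat x)$. If $M=0$, adding $LT^{-R}$ gives the gradient bound.
\end{proof}

\section{Stationarity bounds under distance-dependent moments}\label{sec:upper}
It remains to verify~\eqref{eq:window}. The event $\{j<\tau\}$ is $\F_{j-1}$-measurable, and on it the conditional $L^p$ norm of $\xi_j$ is at most
\begin{equation}\label{eq:nubar}
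 \bar\nu=\nu(1+2\sqrt{\Delta P})^a\le CT^{a\mu/2}.
\end{equation}
We use the inequality of \citet{freedman1975} in each coordinate. If adapted vectors satisfy $\norm{Y_j}\le B$ and $\sum_j\E_{j-1}\norm{Y_j}^2\le v$, with $B,v$ deterministic, it gives
\begin{equation}\label{eq:freedman}
 \Prob\Bigl\{\Bigl\|\sum_j(Y_j-\E_{j-1}Y_j)\Bigr\|>C_{d,r}(\sqrt v+B)\log T\Bigr\}\le\tfrac12T^{-r-2}\qquad(T\ge2).
\end{equation}
There are at most $T^2$ windows. In both theorems below, the threshold for $T$ depends only on $\T$ and the fixed constants. It does not depend on the member $F\in\T$, the point $x_1$, or the noise law.

\subsection{Ordinary SGD}
\begin{theorem}[Nagaev bound on tame objectives]\label{thm:sgd}
Suppose Assumptions~\ref{ass:objective} and~\ref{ass:noise} hold. Fix $0<r<p-1$, and put
\begin{equation}\label{eq:mu-r}
 \boxed{\quad\mu=\min\Bigl\{\frac1{1+a},\ \frac2{2+a}\Bigl(1-\frac{1+r}p\Bigr)\Bigr\}.\quad}
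\end{equation}
Fix $\delta\in(0,\mu/2)$ and $R\ge1$. For all sufficiently large $T$, the ordinary recursion~\eqref{eq:sgd}, with the schedule and output of Section~\ref{sec:schedule}, satisfies~\eqref{eq:conclusion} and stays in $\mathcal K$ with probability at least $1-T^{-r}$.
\end{theorem}
\begin{proof}
Here $e_j=\xi_j$. Put $B=\bar\nu(2T^{1+r})^{1/p}$ and $Y_j=\xi_j\1_{\{j<\tau,\ \norm{\xi_j}\le B\}}$. By Markov's inequality, $Y_j=\xi_j$ for all steps $j<\tau$, except with probability $T^{-r}/2$. Conditional centering gives
\[
 \norm{\E_{j-1}Y_j}\le\bar\nu^pB^{1-p}\le B/T.
\]
The conditional second moment of $Y_j$ is at most $\bar\nu^2$ if $p\ge2$, and at most $\bar\nu^pB^{2-p}\le B^2/T$ if $p<2$. By~\eqref{eq:freedman} and a union bound, with probability at least $1-T^{-r}$, every window before $\tau$ satisfies
\[
 \Bigl\|\sum_{j\in J}\xi_j\Bigr\|\le C(\bar\nu\sqrt{\#J}+B)\log T.
\]
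By~\eqref{eq:nubar}, the first restriction in~\eqref{eq:mu-r} gives $\bar\nu\le CT^{(1-\mu)/2}$, and the second gives $B\le CT^{1-\mu}$. Thus~\eqref{eq:window} holds for large $T$.
\end{proof}

\subsection{Spreading large samples}
Take $\mu=\mu_*$, and define
\[
 S=T^{a\mu/2}\log T,\qquad m_j=\max\bigl\{1,\lceil(\norm{G_j}/S)^{\pb}\rceil\bigr\}.
\]
The sample $G_j$ is divided equally among steps $j,\ldots,j+m_j-1$. It is \emph{kept} if all these steps lie in one block, and is discarded otherwise. The \emph{spread recursion} is
\begin{equation}\label{eq:spread}
 x_{j+1}=x_j-\eta_j\widetilde G_j,\qquad
 \widetilde G_j=\sum_{\substack{i\text{ kept}\\ i\le j<i+m_i}}\frac{G_i}{m_i}.
\end{equation}
It uses one fresh oracle call per step. A sample of norm at most $S$ is applied exactly as in ordinary SGD.

\begin{theorem}[The minimax exponent for every $p>1$]\label{thm:spread}
Suppose Assumptions~\ref{ass:objective} and~\ref{ass:noise} hold. Let $\mu=\mu_*$, and fix $r>0$, $\delta\in(0,\mu/2)$, and $R\ge1$. For all sufficiently large $T$, the recursion~\eqref{eq:spread}, with the schedule and output of Section~\ref{sec:schedule}, satisfies~\eqref{eq:conclusion} and stays in $\mathcal K$ with probability at least $1-T^{-r}$.
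\end{theorem}
\begin{proof}
Here $e_j=\widetilde G_j-g_j$. For large $T$, we have $\overline G+\bar\nu\le S$. Thus $\E_{j-1}\norm{G_j}^\pb\le S^\pb$ on $\{j<\tau\}$. For an integer $l\ge1$, the event $\{m_j>l\}$ equals $\{\norm{G_j}>Sl^{1/\pb}\}$. Hence, on $\{j<\tau\}$,
\begin{equation}\label{eq:tail-mean}
 \E_{j-1}\bigl(\norm{G_j}\1_{\{m_j>l\}}\bigr)\le Sl^{1/\pb-1}.
\end{equation}
Fix a window $J=\{i,\ldots,i+k-1\}$ and put $B=Sk^{1/\pb}$. For $j<i+k$, let $w_j\in[0,1]$ be the fraction of $G_j$ applied during $J$, and put $Y_j=w_jG_j\1_{\{j<\tau\}}$. This vector is $\F_j$-measurable, and $\sum_{j\in J}\widetilde G_j=\sum_{j<i+k}Y_j$ when $\max J<\tau$. Since $w_j\le(k\wedge m_j)/m_j$ and $\norm{G_j}\le Sm_j^{1/\pb}$, we have $\norm{Y_j}\le B$.

For $j\in J$, put $l=i+k-j$. If $m_j\le l$, then $G_j$ is kept and $w_j=1$. Therefore
\[
 \sum_{j\in J}\norm{\E_{j-1}Y_j-g_j\1_{\{j<\tau\}}}\le S\sum_{l=1}^kl^{1/\pb-1}\le2B,\qquad
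 \sum_{j\in J}\E_{j-1}\norm{Y_j}^2\le kS^\pb B^{2-\pb}=B^2.
\]
For $j<i$, put $l=i-j$. Then $w_j\le\min\{1,k/l\}\1_{\{m_j>l\}}$, so~\eqref{eq:tail-mean} and $\pb>1$ give
\[
 \sum_{j<i}\E_{j-1}\norm{Y_j}\le S\sum_{l\ge1}\min\{1,k/l\}\,l^{1/\pb-1}\le CB,\qquad
 \sum_{j<i}\E_{j-1}\norm{Y_j}^2\le CB^2.
\]
By~\eqref{eq:freedman} and a union bound, with probability at least $1-T^{-r}$, every window before $\tau$ satisfies
\[
 \Bigl\|\sum_{j\in J}e_j\Bigr\|\le CSk^{1/\pb}\log T\le C(\log T)^2\,T^{a\mu/2+1/\pb-1/2}\sqrt k.
\]
For $\mu=\mu_*$, the exponent of $T$ equals $(1-\mu)/2$. This proves~\eqref{eq:window}.
\end{proof}

\section{Rare-shock and estimation lower bounds}\label{sec:lower}
Write $\clip(y)=\max\{-1,\min\{y,1\}\}$.

\subsection{A fixed objective that traps ordinary SGD}
Define
\begin{equation}\label{eq:trap}
 F(u,v)=\phi(u)\chi(v)+\tfrac12(|v|-1)_+^2,\qquad
 \phi(u)=\frac1{4\log(3+u^2)},\qquad
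 \chi(v)=\frac{3\clip(v)-\clip(v)^3}{2},
\end{equation}
and take $x_1=(1,1)$. This function is bounded below, has a Lipschitz gradient, and is definable using the exponential function. For $u>0$, gradient flow moves outward on the sheet $v\ge1$ and inward on the sheet $v\le-1$. Rare shocks can move SGD back and forth between the two.

\begin{theorem}[Rare-shock barrier at fixed confidence]\label{thm:trap}
Fix $p>1$, $a\in[0,1]$, and $\nu>0$. For all sufficiently large $T$, there is an oracle for~\eqref{eq:trap}, driven by iid observations and satisfying Assumption~\ref{ass:noise}, such that ordinary SGD with any predictable stepsizes $\eta_j\in(0,1]$ satisfies
\[
 \Prob\Bigl\{\min_{j\le T+1}\norm{\nabla F(x_j)}^2\ge\frac{c\,T^{-\msh}}{(\log T)^6}\Bigr\}\ge1-T^{-2}.
\]
The constant $c>0$ is absolute. The oracle depends on $T$ but not on the stepsizes.
\end{theorem}
\begin{proof}
\emph{Step 1: the oracle.}
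Put
\[
 D=T^{\msh/2}\log T,\qquad\lambda=\frac{60\log T}{D^2},\qquad\bar y=\frac{20T}{D^2}.
\]
Since $0<\msh<1$, we have $\lambda\to0$ and $\bar y\to\infty$. Let $Y$ take values in $\{0\}\cup[1,\bar y]$, with $\Prob(Y\ge y)=\lambda/y$ for $1\le y\le\bar y$. Then $\E Y=\lambda(1+\log\bar y)\le1/2$ for large $T$. Define the zones $\mathcal Z_+=\{u\ge3D\}$ and $\mathcal Z_-=\{D\le u\le2D\}$, and set
\[
 G(x,Y)=\nabla F(x)+\bigl(0,\iota(x)(Y-\E Y)\bigr),\qquad
 \iota(x)=\begin{cases}1,&x\in\mathcal Z_+,\ v>-1,\\-1,&x\in\mathcal Z_-,\ v<1,\\0,&\text{otherwise}.\end{cases}
\]
The noise vanishes unless $1+\norm{x-x_1}\ge D$. Moreover,
\[
 \E|Y-\E Y|^p\le\frac{2^pp}{p-1}\lambda\bar y^{p-1}=C_pT^{p-1}D^{-2p}\log T=o(D^{ap}).
\]
Thus Assumption~\ref{ass:noise} holds for large $T$.

\emph{Step 2: what an escape requires.}
Until the first visit to $\mathcal Z_+$, there is no noise, $v_j=1$, and $u_j$ increases. Afterwards $u_j$ can leave $[D,4D]$ only by a \emph{crossing}. By this we mean consecutive steps $j_0\le j<j_1$ taken from one zone, which start within distance one of its inner edge, $3D$ or $2D$, and end beyond $4D$ or $D$, respectively. Since $|\phi'(u)|\le1/(2u)$, the stepsizes of a crossing sum to at least $D^2$.

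Write $w_j=v_j$ for a crossing of $\mathcal Z_+$ and $w_j=-v_j$ for a crossing of $\mathcal Z_-$. If $w_j\le-1$, then, while the iterate remains in the zone, the noise is off, this inequality persists, and $u_j$ moves toward the inner edge. Hence $w_j>-1$ for $j_0\le j<j_1$. Because $0\le\phi\chi'\le3/8$ and $\E Y\le1/2$, these steps satisfy
\begin{equation}\label{eq:w}
 w_{j+1}\le w_j-\eta_j(w_j-1)_++\eta_j-\eta_jY_j.
\end{equation}
In particular, $(w_{j+1}-2)_+\le(1-\eta_j)(w_j-2)_+$. Throughout the run, $|v_j|\le1+T(\bar y+1)\le T^3$. Therefore $w_j\le3$ once $\sum_{j_0\le l<j}\eta_l\ge D^2/4$.

\emph{Step 3: crossings are unlikely.}
Fix $j_0$. Call a step $j\ge j_0$ \emph{exposed} if $\sum_{j_0\le l<j}\eta_l\ge D^2/4$ and $\eta_j\ge D^2/(4T)$. This condition is predictable. Call an exposed step a \emph{success} if $Y_j\ge5/\eta_j$. Since $1\le5/\eta_j\le\bar y$, its conditional success probability is $\lambda\eta_j/5$.

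During a crossing that starts at $j_0$, a success gives $w_{j+1}\le-1$ by~\eqref{eq:w}. So there is no success before its last step. The exposed steps before the last have total size at least $D^2-(D^2/4+1)-D^2/4-1\ge D^2/4$. Their conditional success probabilities therefore sum to at least $3\log T$. The indicator of no success so far, multiplied by the exponential of the accumulated success probabilities, is a nonnegative supermartingale starting at one. Its maximal inequality bounds the probability of this crossing by $T^{-3}$. A union bound over $j_0$ shows that $1\le u_j\le4D$ for all $j\le T+1$, with probability at least $1-T^{-2}$.

\emph{Step 4: the gradient.}
If $|v|\ge1/2$, then $|\partial_uF|\ge|\phi'(u)|/2$. If $|v|<1/2$, then $\partial_vF\ge\phi(u)\ge|\phi'(u)|$. On $[1,4D]$, we have $|\phi'(u)|\ge c/(D\log^2D)$. Substituting $D$ completes the proof.
\end{proof}

\subsection{The estimation bound and the exact exponents}
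A \emph{method} is a possibly randomized algorithm that observes at most $T$ stochastic gradients, each computed from a fresh sample at a point of its choice, and then outputs a point.

\begin{proposition}[Estimation bound]\label{prop:estimation}
There is a semialgebraic family on $\R$ satisfying Assumption~\ref{ass:objective} with $x_1=0$, $L=2$, $M=0$, and $\Delta=1$, with the following property. For fixed $p,a,\nu$, there is $c>0$ such that, for large $T$ and every method, some member of the family and some iid oracle satisfying Assumption~\ref{ass:noise} give
$\Prob\{|F'(\widehat x)|^2\ge cT^{-\mu_*}\}\ge3/8$.
\end{proposition}
\begin{proof}
For $s\in(0,1]$ and $i=1,2$, let $F_i(u)=\int_0^us\clip(isy-1)\,dy$. The two sets $\{|F_i'|<s/3\}$ are disjoint. The difference $f=F_2'-F_1'$ satisfies
\[
 |f(u)|\le s\min\{s|u|,2\}\le2s^{1+a}(1+|u|)^a.
\]
If $p\ge2$, add the noise $\nu_0(1+|u|)^aY$ in both cases, where $Y$ is standard normal and $\nu_0=\nu/\norm Y_p$. Each query contributes at most $2s^{2+2a}/\nu_0^2$ to the Kullback--Leibler divergence. For $s^{2+2a}=\nu_0^2/(16T)$, Pinsker's inequality bounds the total variation distance between the two transcripts by $1/4$.

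If $p<2$, give $F_1$ an exact oracle. For $F_2$, return $F_1'(u)+4Tf(u)Y$, where $Y$ is Bernoulli with mean $1/(4T)$. This is unbiased, and Assumption~\ref{ass:noise} holds for $s^{1+a}=\nu(4T)^{1/p-1}/4$. The two transcripts can be coupled to agree with probability at least $3/4$.

In both cases $s^2$ is a constant multiple of $T^{-\mu_*}$, and the two probabilities of $|F_i'(\widehat x)|<s/3$ sum to at most $5/4$. One of them is at most $5/8$.
\end{proof}

Fix $p$ and $a$. Call an exponent $\mu$ \emph{attainable} by a class of methods if, for every tame family in every o-minimal structure and all $L,\Delta,\nu$, with $M=0$, there are methods in the class for which the worst-case probability of $\norm{\nabla F(\widehat x)}^2>T^{-\mu}$ tends to zero.

\begin{corollary}[Exact exponents]\label{cor:exact}
The supremum of the exponents attainable by arbitrary methods is $\mu_*$. For ordinary SGD with predictable stepsizes in $(0,1]$, returning one of its iterates, it is $\min\{\mu_*,\msh\}$. The two agree if and only if $a>0$ and $p\ge2+2/a$.
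\end{corollary}
\begin{proof}
Theorem~\ref{thm:spread} and Proposition~\ref{prop:estimation} prove the first assertion. As $r\downarrow0$, the exponent~\eqref{eq:mu-r} tends to $\min\{1/(1+a),\msh\}=\min\{\mu_*,\msh\}$. Theorems~\ref{thm:sgd} and~\ref{thm:trap}, with Proposition~\ref{prop:estimation}, prove the second. If $p\le2$, then $\msh<\mu_*$. If $p>2$, the inequality $\msh\ge1/(1+a)$ is equivalent to $1/p\le a/(2+2a)$.
\end{proof}

\begin{example}[The constant-step average does not improve]\label{ex:average}
Consider the semialgebraic family $F(u,v)=\int_0^us\clip(sy-2)\,dy+v^2/2$, $0<s\le1$, started at the origin. Let the noise be $(0,uY)$, where $Y$ is a symmetric sign. This oracle is stochastically Lipschitz and satisfies Assumption~\ref{ass:noise} with $a=1$ for every $p$. Given a constant step $\eta\le1$, put $P=\eta T$ and choose $s=(1\vee P)^{-1/2}$. Then $u_j=s\eta(j-1)$, $\partial_uF(x_j)=-s$, and
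\[
 \E v_{j+1}^2=(1-\eta)^2\E v_j^2+\eta^2u_j^2.
\]
If $P<1$, every gradient has norm at least one. If $P\ge1$ and $T$ is large, then $u_j^2\ge cP$ for $j\ge T/2$, and so $\E v_j^2\ge c\eta P$ for $j\ge3T/4$. Hence
\[
 \frac1T\sum_{j=1}^T\E\norm{\nabla F(x_j)}^2\ge c\Bigl(\frac1P+\frac{P^2}T\Bigr)\ge cT^{-1/3}.
\]
\end{example}

\section{Discussion and scope}\label{sec:discussion}
On the whole smooth class, the quadratic variation of the noise limits every method, and ordinary SGD is optimal with two moments. On tame objectives that limit disappears. Every method is still limited by the cost of estimating a gradient far from the initialization. Ordinary SGD has a second limit, because it applies each shock in a single step. Under Blum--Gladyshev growth the two limits meet at four moments. With fewer moments the update rule changes the exponent, even when the variance is finite and the confidence level is fixed.

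\paragraph{Scope.}
The exponents are exact, but the upper bounds contain an arbitrarily small polynomial loss. The constants $C_0$ and $m_0$ come from compactness arguments. They depend on the tame family, including its dimension, and we give no estimate for them or for the required horizon. The results are therefore consistent with the dimension-free lower bounds of \citet{arjevani2023} and \citet{fazla2026}, and they do not predict performance at a particular finite horizon. The guarantees concern a selected iterate of a run whose horizon is known. Sharpness of~\eqref{eq:mu-r} is proved only as $r\downarrow0$. The oracle in Theorem~\ref{thm:trap} is not stochastically Lipschitz, and that theorem does not cover averages of iterates or steps larger than one. Periodic terms on unbounded domains, such as the cosine examples of \citet{wu2026}, are not tame.

\paragraph{Directions suggested by the analysis.}
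An effective form of Theorem~\ref{thm:descent} for semialgebraic families would give finite-horizon constants. Its endpoint $\beta=1/2$, with a logarithmic error, would be a first step toward removing the polynomial slack. It is also open whether stochastic Lipschitz continuity of the oracle lowers the fourth-moment threshold.

\end{document}
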